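# A Strongly Polynomial Method for Solving Max-Linear Optimization Problems with a Fixed Number of Divisible Steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider max-linear optimization problems with two-sided constraints and rational data, in which each variable is either real or an integer multiple of its own step. No genericity is assumed. If the steps form a divisibility chain, we solve the problem with a number of arithmetic operations that is polynomial in the dimensions and in $\kappa=\prod_s(n_s+1)$, where $n_s$ counts the variables with positive step $s$. The method calls a known algorithm for mean payoff games, and is strongly polynomial for every fixed number of divisible steps. Under the Exponential Time Hypothesis, the dependence on $\kappa$ cannot be reduced to $\kappa^{o(1)}$. Without divisibility, the problem is NP-hard for two steps, and also for three discrete variables.

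**Keywords** Max-linear optimization problem · Divisible steps · Mean payoff game · Strongly polynomial algorithm

**Mathematics Subject Classification** 15A80 · 90C11 · 68Q25

## 1 Introduction

Max-algebra is linear algebra with maximum in place of the sum and addition in place of the product. Its two-sided systems (TSS) describe the starting times of processors that must be synchronized [1]. When a processor can start only at a tick of its clock, discrete solutions are required.

Butkovič and MacCaig [2] gave a pseudopolynomial algorithm for the integer max-linear optimization problem (IMLOP). In [3], they solved problems with $m$ equations and $n$ variables in $\mathcal O((m+n)^3)$ time under Property OneFP. This property says that, in each equation, exactly one pair of coefficients from opposite sides shares a fractional part.

Over the reals, TSSs are equivalent to mean payoff games [4–6]. In 2026, OpenAI obtained a strongly polynomial algorithm for these games. Comin [7] describes that result and proves explicit bounds. If all variables are integer, rounding the constants turns a TSS into a game, so Property OneFP is no longer needed to decide feasibility. This argument relies on a single clock. If the variables move in different steps, the natural game must record residues modulo the largest step, and its size is exponential in the input length.

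Different steps have been studied for difference constraints, which are what remains of a TSS under Property OneFP. Leiserson and Saxe [8] treated a mixture of real and integer variables. Arbitrary steps lead to NP-hard problems [9,10]. Deppert, Jansen and Klein [10] gave a strongly polynomial algorithm for divisible steps when every constraint involves one common variable. None of these models allows a maximum on the larger side of an inequality.

In this paper, we solve the optimization problem for an arbitrary rational TSS with divisible steps. Theorem 4.2 bounds the number of operations by one fixed polynomial in $m$, $n$ and $\kappa$. The method is therefore strongly polynomial for a fixed number of divisible steps, however large their ratios. It is also strongly polynomial for any divisible steps if only $\mathcal O(\log n)$ variables are discrete. The problem of [3] has a single step. Section 5 shows that, under standard complexity assumptions, neither divisibility nor the dependence on $\kappa$ can be dropped.

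We show that an infeasible problem has a certificate in the form of a tree with at most $\kappa$ leaves. Each branching is a discrete analogue of the game-theoretic certificates in [11]. A single game then solves a relaxation in which differences of variables are compared only with finitely many thresholds. We refine the thresholds using the relaxed solution, in the spirit of counterexample-guided refinement [12]. All levels of the tree are refined at once, which avoids the product of search lengths that nested searches would incur. The decomposition of Frank and Tardos [13] makes the number of rounds independent of the size of the data.

## 2 Defining the Problem

Let $\varepsilon=-\infty$, $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$, with the usual extension to matrices. We always write $\otimes$ explicitly, so juxtaposition denotes the ordinary product.

Put $D(s)=s\mathbb Z$ for $s>0$, and $D(0)=\mathbb R$. The *max-linear optimization problem with steps* (SMLOP) is

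$$
\begin{aligned}
&f^T\otimes x\to\min\text{ or }\max\\
&\text{s.t. } A\otimes x\oplus c=B\otimes x\oplus d,\qquad x_j\in D(s_j)\quad(j=1,\dots,n).
\end{aligned}
$$

Here $A,B$ are $m\times n$ matrices, all entries of $A,B,c,d,f$ lie in $\mathbb Q\cup\{\varepsilon\}$, and $f$ has a finite entry. The *steps* $s_j\ge0$ are rational. A variable with a positive step is *discrete*. Max-linear inequalities are included, since $g\le h$ is equivalent to $g\oplus h=h$. The IMLOP is the case $s_1=\dots=s_n=1$.

**Definition 2.1** The steps are *divisible* if, of any two positive steps, one is an integer multiple of the other. If $n_s$ variables have step $s$, we put

$$\kappa:=\prod_{s}(n_s+1),$$

where the product is over the distinct positive steps.

In the multiprocessor model of [1,3], $x_j$ is the starting time of processor $j$. Divisible steps arise, for instance, when some processors can start at any time, some on the hour, and some only at midnight.

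The *operations* we count are addition, subtraction, multiplication, division, comparison and, as in [3], taking the lower integer part. A rational number is given as a pair of integers. An algorithm is *strongly polynomial* if its number of operations is polynomial in the number of input entries, and its intermediate numbers have length polynomial in the input length.

## 3 Preliminary Results

An *atom* is an inequality

$$x_v\le\max_{(t,w)\in E}(x_t+w),$$

where $E$ is finite and nonempty. The numbers $w$ are its *constants*. A *selection* for a system of atoms retains one term of each maximum, and so gives a system of difference constraints. The following is immediate.

**Proposition 3.1** *The solution set of a system of atoms is closed under componentwise maximum and under adding the same number to all components. If the constants are integer, it is also closed under $x\mapsto\lfloor x\rfloor$ and $x\mapsto\lceil x\rceil$.*

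**Theorem 3.1** [7, Theorem 1] *For a mean payoff game with integer rewards, $\nu$ vertices and $\mu$ edges, a deterministic algorithm computes all values and optimal positional strategies in $\mathcal O(\mu+\nu^{181})$ operations. Its intermediate numbers have length polynomial in the input length.*

We order $\mathbb Z^k$ lexicographically, with coordinate $k$ the most significant. The next statement is the reduction of [4–6] combined with the usual encoding of this order by powers.

**Corollary 3.1** *For a system of atoms with variables and constants in $\mathbb Z^k$, one can find a solution, or decide that none exists, in strongly polynomial time.*

*Proof* Regard $x_v\le x_t+w$ as an arc from $v$ to $t$ of weight $w$. The system is solvable exactly when some selection has no negative cycle. Given such a selection, the Bellman–Ford algorithm finds a solution using additions and comparisons in $\mathbb Z^k$.

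Suppose there are $\nu$ variables, and all coordinates of constants have absolute value at most $K\ge1$. Replacing each $w$ by $\sum_\ell w_\ell(\nu K+1)^{\ell-1}$ preserves the sign of every simple cycle. Add the atoms $x_v\le x_v$, and keep only the largest term for each variable within an atom.

Let Min move from a variable to an atom having it as left side, with reward $0$. Let Max move from an atom to the variable of one of its terms, with that term's constant as reward. The positional strategies of Max are the selections. A selection guarantees a nonnegative mean payoff from every vertex exactly when it has no negative cycle. Hence the optimal strategy from Theorem 3.1 is such a selection whenever one exists. □

The next proposition restates the decomposition of Frank and Tardos [13] in a form suitable for bisection. We include the derivation.

**Proposition 3.2** *Let $\omega\in\mathbb Z^r\setminus\{0\}$ and let $K$ be a positive integer. There is a sequence of integers $\theta_1\le\dots\le\theta_L$ that contains $b^T\omega$ for every $b\in\mathbb Z^r$ with $\|b\|_1\le K$, where $\log L$ is bounded by a polynomial in $r$ and $\log K$. The number $L$ and any prescribed term can be computed with a number of operations polynomial in $r$ and $\log K$, on numbers of polynomial length.*

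*Proof* Put $N=8K$ and $\alpha=\omega/\|\omega\|_\infty$. Given a rational vector $\alpha'$, the polynomial algorithm of [14, (1.39)] finds an integer $a$ with $1\le a\le2^{r^2}N^r$ and $h\in\mathbb Z^r$ with $\|a\alpha'-h\|_\infty\le1/N$. Apply it to $\alpha$ rounded to multiples of $2^{-r^2}N^{-r-1}$. The work is polynomial in $r$ and $\log K$, and $\|a\alpha-h\|_\infty\le1/(4K)$.

It follows that $\|h\|_\infty=a$, and that $h_i=a\alpha_i$ whenever $\alpha_i\in\{0,\pm1\}$. For $\lambda=\|\omega\|_\infty/a$, the vector $\omega-\lambda h$ therefore has smaller support than $\omega$, and norm at most $\lambda/(4K)$. Repeating this at most $r$ times gives

$$\omega=\sum_i\lambda_ih^i,\qquad\|h^i\|_\infty=a_i,\qquad a_{i+1}\lambda_{i+1}\le\frac{\lambda_i}{4K}.$$

All denominators divide $\prod_i a_i$.

Each $b^T\omega$ has the form $\sum_i\lambda_iz_i$ with integers $|z_i|\le Ka_i$. Since

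$$2K\sum_{i'>i}a_{i'}\lambda_{i'}\le\frac{2K}{4K-1}\lambda_i<\lambda_i,$$

these sums increase when the tuples $z$ are listed in dictionary order. Let the sequence consist of their lower integer parts. Then $L=\prod_i(2Ka_i+1)$, and a tuple is recovered from its position by repeated division. □

Write $\lfloor w\rfloor_q=q\lfloor w/q\rfloor$. Let $1=q_1<\dots<q_k$ be integers, each dividing the next. Let $\Omega\subset\mathbb Z$ be a finite set that contains them and is closed under each map $\lfloor\cdot\rfloor_{q_\ell}$. We denote by $\Sigma(K)$ the set of sums of at most $K$ elements of $\Omega\cup(-\Omega)$, with repetitions allowed. The next bound comes from Fourier–Motzkin elimination.

**Lemma 3.1** *Consider a solvable system of inequalities $\xi_v-\xi_t\le w_{tv}$, with constants in $\Sigma(K)$, where $\xi_0=0$ and each of $\xi_1,\dots,\xi_\nu$ is restricted to one of the sets $q_\ell\mathbb Z$. Every finite supremum or infimum of a component over the solution set lies in $\Sigma(4^\nu K)$.*

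*Proof* Let $q$ be one of the $q_\ell$. Rounding each element of $\Omega$ in a signed sum of at most $K$ elements changes the sum by less than $Kq$. Hence $\lfloor\cdot\rfloor_q$ maps $\Sigma(K)$ into $\Sigma(2K)$.

Number the variables by non-increasing step and eliminate them in the order $\nu,\dots,1$. When $\xi_v$, of step $q$, is eliminated, all remaining variables are multiples of $q$. We may thus replace $w_{tv}$ and $w_{vt}$ by $\lfloor w_{tv}\rfloor_q$ and $\lfloor w_{vt}\rfloor_q$. All bounds on $\xi_v$ are now multiples of $q$. A value for $\xi_v$ therefore exists exactly when $\xi_{t'}-\xi_t\le w_{tv}+w_{vt'}$ for all $t,t'<v$, where missing constants are $+\infty$. By induction, the rounded constants used for $\xi_v$ lie in $\Sigma(2\cdot4^{\nu-v}K)$.

Each projected solution set is closed under maximum, so

$$\sup\xi_v=\min_{t<v}(\sup\xi_t+w_{tv}).$$

A finite supremum is thus a sum of rounded constants, at most one for each variable, and lies in $\Sigma(4^\nu K)$. For infima, replace $\xi$ by $-\xi$. □

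## 4 Method to Solve SMLOP with Divisible Steps

### 4.1 Reduction to a Bounded System of Atoms

Multiply all finite entries and all steps by the product of their denominators, so that they become integer. Introduce a variable $x_0=0$ and treat $c,d$ as its columns.

An equation with no finite coefficient is deleted. An equation with finite coefficients on only one side makes the problem infeasible. Any other equation says that each finite term is at most the maximum on the opposite side, so it is a system of atoms.

Next, introduce a real variable $z$ to be optimized. For maximization, impose $z\le f^T\otimes x$. For minimization, impose $x_j\le z-f_j$ whenever $f_j$ is finite. By Proposition 3.1, a solution may be rounded up in the first case and down in the second. This leaves the discrete variables unchanged and does not worsen $z$. We may therefore give every real variable step $1$.

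After renaming the variables, including $z$, we have parts (i) and (ii) of the following.

**Assumption 4.1**

(i) The index set $V=\{0,\dots,n\}$ is the disjoint union of $V_1,\dots,V_k$ and $V_{k+1}=\{0\}$, where $V_\ell\ne\emptyset$ for $\ell\ge2$ and $\prod_{\ell=2}^k(|V_\ell|+1)\le\kappa$. The integers $1=q_1<\dots<q_k$ form a divisibility chain.

(ii) We are given atoms with integer constants. A *solution* is a vector satisfying them with $x_0=0$ and $x_v\in q_\ell\mathbb Z$ for $v\in V_\ell$, $\ell\le k$.

(iii) For some positive integer $R$, the atoms include $x_v\le x_t+R$ for all $v,t\in V$.

Part (iii) is obtained by a small model argument, as in [5].

**Proposition 4.1** *Suppose (i) and (ii) hold, and all constants have absolute value at most the integer $W$. Put $R_0=n(W+q_k)$ and $R=3R_0$. Adding the atoms in (iii) preserves solvability. If the system is solvable, let $\mu$ be the maximum [minimum] of $z$ after they are added. If $\mu>R_0$ [$\mu<-R_0$], the original problem is unbounded. Otherwise, its optimal value is $\mu$.*

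*Proof* Sort the components of a solution of the original system. Call a gap between consecutive values *wide* if it exceeds $W+q_k$. A valid inequality $x_v\le x_t+w$ across a wide gap has $x_v<x_t$, and stays valid while the gap is at least $W$. We can therefore widen or narrow a wide gap by $q_k$, by moving all components on the side that does not contain $x_0$.

Narrowing all wide gaps repeatedly gives a solution whose components differ by at most $R_0$. This proves the first claim.

Consider maximization; minimization is symmetric. We have just shown that $\mu\ge-R_0$. A solution with $z>R_0$ has a wide gap between $0$ and $z$, and widening it shows that the problem is unbounded.

Suppose instead that $\mu\le R_0$, but some solution of the original system has $z>\mu$. If $z>R_0+q_k$, narrow gaps between $0$ and $z$ until $R_0<z\le R_0+q_k$. In either case, $z>\mu$ and $|z|\le R_0+q_k$. Now narrow the other wide gaps until none remains. This keeps $z$ fixed, and the components then differ by at most $|z|+R_0\le R$. This contradicts the definition of $\mu$. □

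From now on, Assumption 4.1 holds. Let $\Omega$ consist of $0,q_1,\dots,q_k$ and all $\lfloor w\rfloor_{q_\ell}$, where $w$ is a constant of an atom and $1\le\ell\le k$. By divisibility, $\Omega$ has the closure property required in Lemma 3.1. We also put

$$H_\ell:=V_\ell\cup\dots\cup V_{k+1},\qquad K^*:=4^{k(n+2)}.$$

### 4.2 Consequences of Infeasibility

For $1\le\ell\le k$, let $S_\ell$ be the set of $x\in\mathbb Z^V$ that satisfy all atoms and have $x_v\in q_h\mathbb Z$ whenever $v\in V_h$, $h\le\ell$. We do not require $x_0=0$ here. The set $S_\ell$ is closed under maximum, and under adding a multiple of $q_\ell$ to all components.

**Definition 4.1** A *query of level $\ell$* is a pair $(j,u)$ with $j\in H_{\ell+1}$, $u\in\mathbb Z^{H_{\ell+1}}$ and $u_j=0$. It is *satisfiable* if some $x\in S_\ell$ has $x_j=0$ and $x\le u$ on $H_{\ell+1}$.

The system has a solution exactly when the query $(0,0)$ of level $k$ is satisfiable. The next result splits an unsatisfiable query into a few unsatisfiable queries of the level below. Their number does not depend on $q_\ell/q_{\ell-1}$.

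**Proposition 4.2** *Let $(j,u)$ be an unsatisfiable query of level $\ell\ge2$, and put $I=V_\ell\cup\{j\}$. There are unsatisfiable queries $(i,u^i)$, $i\in I$, of level $\ell-1$ with the following properties.*

*(a) If $y\in(q_\ell\mathbb Z)^{H_\ell}$, $y_j=0$ and $y\le u$ on $H_{\ell+1}$, then some $i\in I$ satisfies $y_v-y_i\le u^i_v$ for all $v\in H_\ell$.*

*(b) If the entries of $u$ lie in $\Sigma(K)$, $K\ge2$, then those of each $u^i$ lie in $\Sigma(4^{n+2}K)$.*

*Proof* Write $q=q_\ell$. Extend each $e\in(q\mathbb Z)^I$ to $\hat e\in\mathbb Z^{H_\ell}$ by setting $\hat e_v=u_v+e_j$ for $v\in H_{\ell+1}$. This is consistent at $v=j$. Call $i\in I$ *supported at $e$* if some $x\in S_{\ell-1}$ has $x_i=e_i$ and $x\le\hat e$ on $H_\ell$. By translation, this holds exactly when the query $(i,\hat e-e_i)$ of level $\ell-1$ is satisfiable.

Put $\rho=-\lfloor R\rfloor_q-q<-R$. Let $Y$ be the set of $e\in(q\mathbb Z)^I$ with $e_j=0$ such that every $i\in V_\ell$ either has $e_i=\rho$ or is supported at $e$. The set $Y$ is nonempty. It is bounded above by $R$, by Assumption 4.1(iii). Choose a maximal element $p\in Y$.

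We claim that $j$ is not supported at $p$. Otherwise, Assumption 4.1(iii) gives $p_i\ge-R>\rho$ for all $i\in V_\ell$, so every $i\in I$ is supported. The maximum of the supporting vectors belongs to $S_{\ell-1}$, equals $p$ on $I$, and is at most $u$ on $H_{\ell+1}$. It therefore belongs to $S_\ell$ and satisfies $(j,u)$, a contradiction.

For $J\subseteq I$, let $\chi_J$ be the vector with entry $1$ on $J$ and $0$ elsewhere. By the claim and translation, $j$ is not supported at $p+q\chi_I$. If $\emptyset\ne J\subseteq V_\ell$, then $p+q\chi_J\notin Y$ by maximality. The indices in $V_\ell\setminus J$ still meet the condition defining $Y$, so some $i\in J$ is not supported at $p+q\chi_J$.

Removing one index at a time, we obtain an ordering $i_1=j,i_2,\dots$ of $I$ such that $i_s$ is not supported at

$$e^s:=p+q\chi_{\{i_s,i_{s+1},\dots\}}.$$

Define $u^{i_s}:=\widehat{e^s}-e^s_{i_s}$. The queries $(i_s,u^{i_s})$ are unsatisfiable.

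(a) Put $t=\max_{i\in I}(y_i-p_i)$, and let $i_s$ be the first index attaining this maximum. All these differences are multiples of $q$. Hence $y_i-t+q\le e^s_i$ for $i\in I$, with equality at $i_s$. For $v\in H_{\ell+1}$,

$$y_v-t+q\le u_v+(y_j-t+q)\le u_v+e^s_j.$$

Thus $y-t+q\le\widehat{e^s}$ on $H_\ell$. Subtracting the equality at $i_s$ proves (a).

(b) Let $I'=\{i\in V_\ell:p_i\ne\rho\}$. The components of $p$ outside $I'$ lie in $\Sigma(2)$. If $I'\ne\emptyset$, let $x$ be the maximum of vectors supporting the indices of $I'$ at $p$, and choose a selection satisfied by $x$. Consider the following conditions on $\xi\in\mathbb Z^V$:

- the selected difference constraints hold;
- $\xi_v\le\hat p_v$ for $v\in H_\ell\setminus I'$;
- $\xi_v\in q_h\mathbb Z$ for $v\in V_h$, $h<\ell$, and $\xi_i\in q\mathbb Z$ for $i\in I'$.

The vector $x$ satisfies them. Their solution set is closed under maximum. It is bounded above, because the conditions include $\xi_j\le0$ and $\xi_v\le\xi_j+R$. So it has a greatest element $\xi\ge x$.

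Replacing $p$ by $\xi$ on $I'$ gives an element of $Y$, since $\xi$ supports every index of $I'$ there. This element is at least $p$, so $p=\xi$ on $I'$ by maximality. Lemma 3.1, with an additional variable fixed at zero, now gives $p_i\in\Sigma(4^{n+1}K)$.

Every entry of $u^{i_s}$ has the form $e^s_v-e^s_{i_s}$ or $u_v+e^s_j-e^s_{i_s}$, where $e^s_j\in\{0,q\}$. Both lie in $\Sigma(4^{n+2}K)$. □

**Definition 4.2** The tree $\mathcal T$ has a root of level $k$ with label $0$. A node of level $\ell\ge2$ with label $j$ has one child of level $\ell-1$ with label $i$ for each $i\in V_\ell\cup\{j\}$. The nodes of level $1$ are the leaves.

There are at most $\kappa$ leaves, and every other node has at least two children. Hence $\mathcal T$ has fewer than $2\kappa$ nodes.

If the system has no solution, we attach the query $(0,0)$ to the root and apply Proposition 4.2 down the tree. Every node $\alpha$, with label $j$, receives an unsatisfiable query $(j,u^\alpha)$ of its own level, with entries in $\Sigma(K^*)$. We call this collection a *certificate*. It is used only in the analysis.

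### 4.3 Solving a Relaxation with Finitely Many Thresholds

**Definition 4.3** Let $C\subset\mathbb Z$ be finite. A *$C$-family* assigns to each node $\alpha$ of $\mathcal T$, of level $\ell$ and label $j$, a vector $y^\alpha\in(q_\ell\mathbb Z)^{H_\ell}$ such that the following hold.

(F1) $y^\alpha_j=0$ and $|y^\alpha_v|\le R$ for all $v\in H_\ell$.

(F2) If $\alpha$ is a leaf, then $y^\alpha$ satisfies all atoms.

(F3) If $\beta$ is a child of $\alpha$ with label $i$, then, for all $v\in H_\ell$ and $\gamma\in C$,

$$y^\alpha_v-y^\alpha_i\le\gamma\ \Longrightarrow\ y^\beta_v\le\gamma.$$

A solution $x$ gives a $C$-family for every $C$, by setting $y^\alpha_v=x_v-x_j$.

**Proposition 4.3** *One can find a $C$-family, or decide that none exists, by solving one system of atoms over $\mathbb Z^k$. Its size is polynomial in $\kappa$, $|C|$ and the size of the given system.*

*Proof* Let $g_1,\dots,g_k$ be the standard basis of $\mathbb Z^k$. For each node $\alpha$, of level $\ell$ and label $j$, introduce unknowns $X^\alpha_v\in\mathbb Z^k$, $v\in H_\ell$, subject to

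$$-\lfloor R/q_\ell\rfloor g_\ell\le X^\alpha_v-X^\alpha_j\le\lfloor R/q_\ell\rfloor g_\ell.\tag{4.1}$$

At each leaf $\alpha$, impose a copy of every given atom:

$$X^\alpha_v\le\max_{(t,w)\in E}(X^\alpha_t+wg_1).\tag{4.2}$$

For each node $\alpha$ of level $\ell\ge2$ and each child $\beta$ with label $i$, impose $X^\beta_i=X^\alpha_i$. For all $v\in H_\ell$ and $\gamma\in C$, impose also

$$
X^\beta_v\le\max\Big\{X^\beta_i+\lfloor\gamma/q_{\ell-1}\rfloor g_{\ell-1},\ \ X^\alpha_v-(\lfloor\gamma/q_\ell\rfloor+1)g_\ell+Rg_{\ell-1}\Big\}.\tag{4.3}
$$

Each of these conditions is an atom or a pair of atoms.

Suppose that a $C$-family is given. At the root $\alpha$, put $X^\alpha_v=(y^\alpha_v/q_k)g_k$. Going down the tree, put

$$X^\beta_v=X^\alpha_i+(y^\beta_v/q_{\ell-1})g_{\ell-1}.$$

Then (4.1), (4.2) and $X^\beta_i=X^\alpha_i$ follow from (F1) and (F2). If $y^\beta_v\le\gamma$, the first term of (4.3) is at least $X^\beta_v$. Otherwise, (F3) gives $y^\alpha_v-y^\alpha_i>\gamma$, so

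$$X^\alpha_v-X^\alpha_i\ge(\lfloor\gamma/q_\ell\rfloor+1)g_\ell.$$

Since $X^\beta_v-X^\alpha_i\le Rg_{\ell-1}$, the second term of (4.3) is then at least $X^\beta_v$.

Conversely, suppose that $X$ satisfies the conditions. By (4.1), the coordinates of $X^\alpha_v-X^\alpha_j$ above $\ell$ vanish. Define $y^\alpha_v$ to be $q_\ell$ times its coordinate $\ell$. Then (F1) holds. At a leaf, $X^\alpha_v-X^\alpha_j=y^\alpha_vg_1$, so (4.2) gives (F2).

It remains to check (F3). If the first term of (4.3) is at least $X^\beta_v$, then $y^\beta_v\le\gamma$. If the second term is, subtract $X^\beta_i=X^\alpha_i$ from both sides of that inequality. The left side then vanishes in coordinates $\ell$ and above, and the right side vanishes above $\ell$. Comparing coordinate $\ell$ gives

$$0\le\frac{y^\alpha_v-y^\alpha_i}{q_\ell}-\lfloor\gamma/q_\ell\rfloor-1,$$

so $y^\alpha_v-y^\alpha_i>\gamma$. In both cases, (F3) holds. □

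### 4.4 Deciding Feasibility

Apply Proposition 3.2 to the elements of $\Omega$, with $K=K^*$. This gives a sequence $\theta_1\le\dots\le\theta_L$ containing $\Sigma(K^*)$. Since $k\le n+1$, the number $\log L$ is polynomial in the size of the system. Put $\theta_0=-\infty$, $\theta_{L+1}=+\infty$ and

$$T:=2\kappa(n+1)(\lfloor\log_2L\rfloor+1)+1.$$

**Algorithm 4.1** Start with $\Gamma=\{0,L+1\}$ and perform $T$ rounds of the following.

1. Put $C=\{\theta_a:a\in\Gamma,\ 1\le a\le L\}$ and find a $C$-family. If there is none, stop and report that the system has no solution.
2. For each difference $\delta=y^\alpha_v-y^\alpha_i$, with $\alpha,i,v$ as in (F3), find the consecutive elements $a<b$ of $\Gamma$ with $\theta_a<\delta\le\theta_b$, and mark $\lfloor(a+b)/2\rfloor$.
3. Add all marked indices to $\Gamma$.

If all rounds are completed, report that the system has a solution.

**Theorem 4.1** *Under Assumption 4.1, Algorithm 4.1 is correct. Its number of operations is polynomial in $\kappa$, $n$ and the total number of terms in the atoms.*

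*Proof* If there is a solution, then a $C$-family exists in every round, and the answer is correct.

Suppose there is no solution, and fix a certificate. For each node $\beta$ other than the root and each entry $u^\beta_v$, fix an index $\tau(\beta,v)$ with $\theta_{\tau(\beta,v)}=u^\beta_v$. Let $N(\beta,v)$ be the length of the maximal run of integers outside $\Gamma$ that contains this index, or $0$ if the index belongs to $\Gamma$. These numbers start at $L$ and never increase. We show that each completed round at least halves a positive one.

Consider the family found in the round. Call a node $\alpha$ of level $\ell$ *covered* if $y^\alpha\le u^\alpha$ on $H_{\ell+1}$. The root is covered. No leaf is covered, because $y^\alpha$ would then satisfy the query at that leaf, by (F1) and (F2).

By Proposition 4.2(a), a covered node $\alpha$ of level $\ell$ has a child $\beta$, with label $i$, such that $y^\alpha-y^\alpha_i\le u^\beta$ on $H_\ell$. Follow such children from the root until the first one that is not covered. For this child $\beta$, its parent $\alpha$ and some $v$, we have

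$$\delta:=y^\alpha_v-y^\alpha_i\le u^\beta_v<y^\beta_v.$$

Let $a<b$ be the indices found for $\delta$ in Step 2. We have $y^\beta_v\le\theta_b$, by (F3) if $b\le L$ and trivially otherwise. Hence

$$\theta_a<\delta\le\theta_{\tau(\beta,v)}<\theta_b,$$

so $a<\tau(\beta,v)<b$. Thus $N(\beta,v)=b-a-1\ge1$, and Step 3 reduces it to at most $\lfloor N(\beta,v)/2\rfloor$.

This can happen at most $\lfloor\log_2L\rfloor+1$ times for each of fewer than $2\kappa(n+1)$ pairs $(\beta,v)$. The algorithm therefore cannot complete $T$ rounds, and its answer is again correct.

Finally, $|C|\le2\kappa(n+1)T$ throughout. The bound on the number of operations follows from Propositions 3.2 and 4.3 and Corollary 3.1. □

### 4.5 Finding an Optimal Solution

**Theorem 4.2** *Given an SMLOP with rational data and divisible steps, a deterministic algorithm finds an optimal solution, or reports that the problem is infeasible or unbounded, in*

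$$(\kappa(m+n))^{\mathcal O(1)}$$

*operations. The exponent is an absolute constant. All intermediate numbers have length polynomial in $\kappa$ and the input length.*

*Proof* Carry out the reduction of Subsect. 4.1 and test feasibility by Theorem 4.1. Suppose that the bounded system has a solution.

Take a solution that maximizes or minimizes a component $x_v$, and a selection that it satisfies. The same solution is optimal for the selected difference constraints. By Lemma 3.1, the optimal value lies in $\Sigma(4^n)\subseteq\Sigma(K^*)$, so it is one of $\theta_1,\dots,\theta_L$. We find it by bisection on the index $a$. Each of the $\mathcal O(\log L)$ tests adds the atom $x_0\le x_v-\theta_a$ or $x_v\le x_0+\theta_a$, and applies Theorem 4.1 to the enlarged system, with its own set $\Omega$.

First optimize $z$ in this way. Proposition 4.1 then gives either unboundedness or the optimal value. In the latter case, fix $z$ at this value by two atoms and maximize each remaining component separately. The solution set is closed under maximum, so the vector of these maxima is an optimal solution.

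The scaled data and all thresholds have length polynomial in the input length. Together with Corollary 3.1, this gives the bound on intermediate numbers. □

With $k$ distinct positive steps and $r$ discrete variables, we have $\kappa\le\min\{(n+1)^k,2^r\}$. This gives the following.

**Corollary 4.1** *For rational data and divisible steps, both minimization and maximization in SMLOP are strongly polynomial if the number of distinct steps is fixed. For any number of divisible steps and $r$ discrete variables, $2^{\mathcal O(r)}(m+n)^{\mathcal O(1)}$ operations suffice.*

Periodic availability of processors can be treated in the same way.

**Corollary 4.2** *Suppose that variables are further restricted to sets of the form $\bigcup_{t=1}^h([a_t,b_t]+q\mathbb Z)$, with rational $a_t\le b_t$ and $q>0$, and that the steps and the periods $q$ together are divisible. Then Theorem 4.2 holds with each interval counted, in both $n$ and $\kappa$, as one more variable of step $q$.*

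*Proof* A number $x$ lies in such a set exactly when there are $p_1,\dots,p_h\in q\mathbb Z$ with $p_t+a_t\le x$ for all $t$ and $x\le\max_t(p_t+b_t)$. □

*Remark 4.1* If all variables are discrete and the steps are divisible, real coefficients can be allowed, as in [3]. Scale the smallest step to $1$. Rounding the constants of the atoms down does not change the feasible set. Replacing the fractional parts of the finite $f_j$ by rationals in $[0,1)$, with the same order and ties, does not change the optimal solutions. Thus every problem treated in [3] is covered.

### 4.6 An Example

Consider

$$\max(x_1,3)=\max(x_2+1,3),\qquad x_2\ge1,\qquad x_1\in2\mathbb Z,\quad x_2\in6\mathbb Z.$$

The equation and inequality have integer solutions, such as $(7,6)$, but none respects both steps. Here $(q_1,q_2,q_3)=(1,2,6)$, $V_2=\{1\}$, $V_3=\{2\}$ and $\kappa=4$. The following table gives a certificate. In each case, $y$ is the vector at the parent node.

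| Case at the root | Query $(j,(u_0,u_2))$ of level 2 | Case at level 2 | Query $(i,(u_0,u_1,u_2))$ of level 1 |
|---|---|---|---|
| $y_2\le0$ | $(0,(0,0))$ | $y_1\le2$ | $(0,(0,2,0))$ |
| | | $y_1\ge4$ | $(1,(-4,0,-4))$ |
| $y_2\ge6$ | $(2,(-6,0))$ | $y_1\le0$ | $(2,(-6,0,0))$ |
| | | $y_1\ge2$ | $(1,(-8,0,-2))$ |

The first query of level 1 contradicts $x_2\ge x_0+1$. The other three contradict $\max(x_1,x_0+3)=\max(x_2+1,x_0+3)$. By the argument in Theorem 4.1, no $C$-family exists once $C$ contains $-8,-6,-4,-2,0$ and $2$.

## 5 Necessity of the Restrictions

We first consider the dependence on $\kappa$. Encoding truth values by residues is a classical device, see [16]. The Exponential Time Hypothesis [15] implies that 3-SAT with $s$ variables cannot be solved in time $2^{o(s)}$ times a polynomial.

**Theorem 5.1** *Feasibility of SMLOP with divisible steps is NP-hard, and is W[1]-hard with respect to the number of distinct steps. Under the Exponential Time Hypothesis, it cannot be decided in time $\kappa^{o(1)}$ times a polynomial in the input length.*

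*Proof* Suppose we seek an assignment of values from $\{0,\dots,b-1\}$, $b\ge2$, to $s$ unknowns that avoids a list of forbidden partial assignments. Take $x\in\mathbb Z$, and let its digit $\lfloor x/b^{\ell-1}\rfloor\bmod b$ be the value of unknown $\ell$. For $1\le\ell\le s$ and $0\le a<b$, introduce $z_{\ell a}\in b^\ell\mathbb Z$ with

$$z_{\ell a}+(a+1)b^{\ell-1}\le x.$$

For each forbidden partial assignment $F$, regarded as a set of pairs $(\ell,a)$, impose

$$x\le\max_{(\ell,a)\in F}\big(z_{\ell a}+(a+b)b^{\ell-1}-1\big).$$

We may take each $z_{\ell a}$ as large as possible. The term for $(\ell,a)$ is then at least $x$ exactly when digit $\ell$ differs from $a$. So the system is feasible exactly when the required assignment exists. It has $s+1$ divisible steps, and $\kappa=2(b+1)^s$.

With $b=2$, this encodes 3-SAT with $\kappa=2\cdot3^s$, which proves the first and last claims. To encode the W[1]-hard problem of finding a clique of size $s$ in a graph with $b$ vertices, forbid any two unknowns from taking equal or non-adjacent vertices. □

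Without divisibility, even a constant $\kappa$ does not help. The proof uses the familiar repeated folding of an interval.

**Theorem 5.2** *If the steps are part of the input and need not be divisible, feasibility of SMLOP is NP-hard even with only three discrete variables.*

*Proof* Take a 3-SAT formula with $s$ variables and put $Q=2^{s+2}$. The discrete variables are $x\in Q\mathbb Z$, $P_1\in(Q+1)\mathbb Z$ and $N_1\in(Q-1)\mathbb Z$, subject to

$$|x|\le2^sQ,\qquad|P_1-x|\le2^s,\qquad|N_1-x|\le2^s.$$

An interval of length $2^{s+1}$ contains at most one multiple of $Q+1$, and at most one of $Q-1$. These constraints therefore say exactly that $x=Qz_1$, $P_1=x+z_1$ and $N_1=x-z_1$ for an integer $z_1$ with $|z_1|\le2^s$.

For $1\le i<s$, introduce real variables with

$$P_{i+1}\le\max(P_i,N_i)-2^{s-i},\qquad N_{i+1}\le\min(P_i,N_i)+2^{s-i}.$$

The second condition is a pair of atoms. Put $z_{i+1}=|z_i|-2^{s-i}$. By induction, $P_i\le x+z_i$ and $N_i\le x-z_i$, and equality throughout is possible.

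For each clause, require $x+1$ to be at most the maximum of the $P_i$ for its positive literals and the $N_i$ for its negative literals. Given a solution, we satisfy the formula by making variable $i$ true exactly when $z_i>0$.

Conversely, let $\sigma_1,\dots,\sigma_s\in\{\pm1\}$ describe a satisfying assignment. Put $z_s=\sigma_s$ and $z_i=\sigma_i(z_{i+1}+2^{s-i})$. Then $0<|z_i|<2^{s-i+1}$, and $z_i$ has sign $\sigma_i$. Taking $x=Qz_1$, $P_i=x+z_i$ and $N_i=x-z_i$ gives a solution. □

Finally, two steps are enough for hardness.

**Theorem 5.3** *Feasibility of SMLOP is NP-hard when every variable has one of two positive integer steps, which are part of the input and need not be divisible.*

*Proof* Take a 3-SAT formula with $s$ variables and put $N=s+1$. Define $F_0=0$, $F_1=1$ and $F_{i+1}=5F_i-F_{i-1}$. Then $4F_i\le F_{i+1}\le5^i$, and $\sum_{h<i}F_h<F_i$ for $i\ge1$. The two steps are $p=F_{N-1}$ and $p'=F_N$.

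Let $\Lambda=\{(z,pz-t):z\in\mathbb Z,\ t\in p'\mathbb Z\}$ and $G_i=(F_i,F_{N-i})$. The vectors $G_0,G_1$ form a basis of the lattice $\Lambda$, and $G_{i+1}=5G_i-G_{i-1}$. Hence every consecutive pair is a basis, and for $1\le i\le s$,

$$F_N=\det(G_{i+1},G_i)=F_{i+1}F_{N-i}-F_iF_{N-i-1}\ge3F_iF_{N-i}.$$

For $1\le i\le s$ and $a\in\{0,1\}$, let $E_{ia}$ be the set of integers $z$ for which some $(z',r)\in\Lambda$ satisfies

$$0\le r<F_{N-i},\qquad aF_i\le z-z'<(a+1)F_i.$$

The sets $E_{i0}$ and $E_{i1}$ are disjoint. Otherwise, subtracting the two lattice points gives $\Delta\in\Lambda$ with $0<\Delta_1<2F_i$ and $|\Delta_2|<F_{N-i}$. Then $|\det(\Delta,G_i)|<3F_iF_{N-i}\le F_N$, so $\Delta$ is an integer multiple of $G_i$. The bound on $\Delta_2$ forces $\Delta=0$, a contradiction.

On the other hand, for any $a_1,\dots,a_s\in\{0,1\}$, the integer $z=\sum_ha_hF_h$ belongs to every $E_{ia_i}$. To see this, take $(z',r)=\sum_{h>i}a_hG_h$.

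Identify the literals with the pairs $(i,a)$. By the last two paragraphs, the formula is satisfiable exactly when there is an integer $z$ such that every clause has a literal $(i,a)$ with $z\in E_{ia}$.

Introduce $x,y_{ia}\in p\mathbb Z$ and $t_{ia}\in p'\mathbb Z$, subject to

$$0\le y_{ia}-t_{ia}\le F_{N-i}-1,\qquad y_{ia}+paF_i\le x.$$

For each clause, impose

$$x\le\max_{(i,a)\text{ in the clause}}\big(y_{ia}+p((a+1)F_i-1)\big).$$

The term for $(i,a)$ can be made at least $x$ exactly when $x/p\in E_{ia}$. For any other literal, its two individual constraints are met by taking $y_{ia}=t_{ia}$ to be a sufficiently negative multiple of $pp'$. Hence the system is feasible exactly when the formula is satisfiable. □

## 6 Conclusions

We have shown that max-linear optimization with rational data and divisible steps requires a number of operations polynomial in the dimensions and $\kappa$, with no condition on fractional parts. The method is strongly polynomial for every fixed number of divisible steps. Under the Exponential Time Hypothesis, a positive power of $\kappa$ is unavoidable. Unless P = NP, divisibility cannot be dropped, even for two steps or for three discrete variables.

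The algorithm uses Theorem 3.1 only as a subroutine, so any faster method for mean payoff games improves it. At present the degree of the polynomial is large, and the cubic method of [3] remains preferable for integer problems with Property OneFP. We have not determined the best exponent of $\kappa$, or the complexity of problems with exactly two discrete variables whose steps are not divisible.

## References

1. Butkovič, P.: Max-Linear Systems: Theory and Algorithms. Springer, London (2010)
2. Butkovič, P., MacCaig, M.: On the integer max-linear programming problem. Discret. Appl. Math. **162**, 128–141 (2014)
3. Butkovič, P., MacCaig, M.: A strongly polynomial method for solving integer max-linear optimization problems in a generic case. J. Optim. Theory Appl. **165**, 941–963 (2015)
4. Möhring, R.H., Skutella, M., Stork, F.: Scheduling with AND/OR precedence constraints. SIAM J. Comput. **33**, 393–415 (2004)
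5. Bezem, M., Nieuwenhuis, R., Rodríguez-Carbonell, E.: Hard problems in max-algebra, control theory, hypergraphs and other areas. Inf. Process. Lett. **110**, 133–138 (2010)
6. Akian, M., Gaubert, S., Guterman, A.: Tropical polyhedra are equivalent to mean payoff games. Int. J. Algebra Comput. **22**(1) (2012)
7. Comin, C.: Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645 (2026)
8. Leiserson, C.E., Saxe, J.B.: A mixed-integer linear programming problem which is efficiently solvable. J. Algorithms **9**, 114–128 (1988)
9. Lagarias, J.C.: The computational complexity of simultaneous Diophantine approximation problems. SIAM J. Comput. **14**, 196–209 (1985)
10. Deppert, M.A., Jansen, K., Klein, K.-M.: Fuzzy simultaneous congruences. arXiv:2002.07746 (2020)
11. Allamigeon, X., Gaubert, S., Katz, R.D.: Tropical polar cones, hypergraph transversals, and mean payoff games. Linear Algebra Appl. **435**, 1549–1574 (2011)
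12. Clarke, E., Grumberg, O., Jha, S., Lu, Y., Veith, H.: Counterexample-guided abstraction refinement. In: Computer Aided Verification (CAV 2000), pp. 154–169. Springer, Berlin (2000)
13. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
14. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
15. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. J. Comput. Syst. Sci. **62**, 367–375 (2001)
16. Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In: Proceedings of the 5th ACM Symposium on Theory of Computing, pp. 1–9 (1973)
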